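\documentclass[a4paper,11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{teo}{Theorem}[section]
\newtheorem{cor}[teo]{Corollary}
\newtheorem{lem}[teo]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Var}{\operatorname{Var}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\hat}{\widehat}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\title{Optimal Adaptive Confidence Balls over Warped Besov Classes\\ for Regression Models with an Unknown Design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We observe $n$ pairs from the model $Y=f(X)+\epsilon$, where the design distribution $G$ is continuous and otherwise unknown. Smoothness is measured in the warped Besov scale, that is, on $f\circ G^{-1}$. We determine, up to constants, the smallest radius that an $L^2(G)$ confidence ball which is honest over smoothness $r$ can have over smoothness $s\ge r$. For $r\ge1/4$ it is the same as with a known design. For $r<1/4$ it is
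\[
n^{-\frac{s}{2s+1}}+(n\log n)^{-\frac{r(1+s)}{1+r}}\quad\text{if } s<\tfrac14,
\qquad
n^{-\frac{s}{2s+1}}+n^{-\frac{5r}{4+4r}}\quad\text{if } s\ge\tfrac14 .
\]
The classical adaptation window $[r,2r]$ therefore shrinks to an explicit interval $[r,\bar s(r)]$, and $\bar s(r)/r\to1$ as $r\to0$. We also find the optimal radius when unlabelled covariates are available, and the optimal length of confidence intervals for the squared distance between $f$ and a given function. Our procedures have the stated coverage in finite samples and need only a bound on $\E(Y^2|X)$. The lower bounds match all the mixed moments of blocks of ordered responses, through an identity from the theory of operator splitting.

\medskip
\noindent\emph{Keywords:} Nonparametric Regression; Unknown Design; Honest Confidence Sets; Adaptation; Warped Besov Spaces; Ranks; Moment Matching.
\end{abstract}

\section{Introduction}

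Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)$ with
\[
Y=f(X)+\epsilon,\qquad \E(\epsilon|X)=0,
\]
where $X\in[0,1]$ has distribution function $G$. Write $\|\cdot\|_G$ for the norm of $L^2(G)$, so that $\|f-f_0\|_G^2$ is the excess prediction risk of a function $f_0$. This paper asks how well that quantity can be bounded from the data when $G$ is not known.

A \emph{confidence ball} consists of an estimator $\hat f$ and a data--dependent radius $\hat\rho\ge0$. It is \emph{honest} over a model $\cP$ if
\[
\inf_{P\in\cP}\Prob_P\big\{\|\hat f-f\|_G\le\hat\rho\big\}\ge1-\alpha .
\]
It \emph{adapts} to a submodel if, on that submodel, $\E\hat\rho$ is of the order of the minimax rate of estimation. The theory of such balls was developed by Juditsky and Lambert-Lacroix \cite{JL}, Baraud \cite{Baraud}, Cai and Low \cite{CL}, Robins and van der Vaart \cite{RV}, and Bull and Nickl \cite{BN}. If the model has smoothness $r$ and the submodel has smoothness $s\ge r$, the optimal radius is
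\begin{equation}\label{eq:known}
n^{-s/(2s+1)}+n^{-2r/(4r+1)} .
\end{equation}
The first term is the rate of estimation in the submodel. The second is the rate for testing a single function against the model \cite{IS}. Adaptation is thus possible exactly for $s\in[r,2r]$.

For random design regression, Robins and van der Vaart obtain \eqref{eq:known} with $G$ known. They call this assumption essential to their construction, and predict that without it the radius will grow by an amount that depends on the information available about $G$ \cite[Example 1.5]{RV}. Brutti \cite{Brutti} works in the same setting. Following Fromont and Laurent \cite{FL}, he estimates $\|f-f_0\|_G^2$ by U--statistics in the warped wavelet basis of Kerkyacharian and Picard \cite{KP}, and obtains an adaptive test over classes defined by the smoothness of $f\circ G^{-1}$. He defers the question of the inflated radius, and identifies the known design as the main weakness of the method.

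Estimators that warp by the empirical distribution function are studied in \cite{KP,Chagny}. For confidence sets with an unknown design, the closest results we know concern binary regression, ordinary smoothness classes and the loss $L^2(\mathrm dx)$. Mukherjee and Sen \cite{MS} assume a sufficiently smooth design density, and Aronow and Lopatto \cite{AL} have recently removed that smoothness assumption. In these results the factor two survives. The related problem of variance estimation, under a rough design density bounded above and below, is treated in \cite{AL2}.

We solve the problem over the warped classes of \cite{Brutti}, assuming only that $G$ is continuous. The radius \eqref{eq:known} remains attainable for all $s$ if and only if $r\ge1/4$. Below this threshold a new obstruction appears: a large and very rough signal can generate the same data as a small and smoother one. It produces a rate which depends on $r$ and $s$ jointly, and which can be polynomially larger than both the rate of estimation and the rate for testing $f=0$. To measure partial information on $G$ we allow additional unlabelled covariates. This gives a family of optimal rates leading from the unknown design back to \eqref{eq:known}.

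Several of our tools come from elsewhere. Products of responses whose covariates have neighbouring ranks underlie Chatterjee's coefficient \cite{Chatterjee} and the estimators of Sobol' indices in \cite{GGKL}; several lags are combined in \cite{KR}. The pairing of polynomial approximation with moment matching goes back to \cite{LNS}, and our passage from $n$ to $n\log n$ is of the kind found for support size estimation in \cite{WY}. The use of Ramsey's theorem to reduce to order--invariant procedures appears in \cite{MSM}. The even expansion of Strang's splitting \cite{Strang} is classical, and its well--conditioned extrapolation with integer step numbers is due to Low, Kliuchnikov and Wiebe \cite{LKW}. We prove the versions that we need.

Section \ref{sec:main} describes the procedure and states the results. Section \ref{sec:disc} discusses their scope, and Section \ref{sec:proofs} contains the proofs.

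\section{Confidence Sets from the Ranks of the Design}\label{sec:main}

Throughout, $G$ is continuous and $\E(Y^2|X)\le1$; any other known bound reduces to this one by scaling. The errors may be unbounded and their law may depend on $X$. The variable $U=G(X)$ is uniform on $[0,1]$, and $f(X)=g(U)$ almost surely, where $g=f\circ G^{-1}$. Let $\|\cdot\|$ be the norm of $L^2([0,1],\mathrm du)$. For $t>0$ put
\[
|g|_t=\sup_{0<\tau<1}\tau^{-t}\big\|\Delta_\tau^{\lfloor t\rfloor+1}g\big\|,
\qquad
\cA^t(R)=\{g:\ \|g\|_\infty\le1,\ |g|_t\le R\},
\]
where $\Delta_\tau g=g(\cdot+\tau)-g$ and differences are integrated over the set on which they are defined. Let $\cP^t(R)$ be the set of laws of $(X,Y)$ with $g\in\cA^t(R)$. For a sufficiently regular wavelet, the approximation spaces of \cite{Brutti} lie between two such Besov balls, so our rates apply to them too.

Fix $0<r\le s$, radii $R,R'>0$ and $\alpha\in(0,1/2)$. The model and the submodel are
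\[
\cP=\cP^r(R),\qquad \cP'=\cP\cap\cP^s(R').
\]
Besides the $n$ pairs we observe independent unlabelled covariates $X_{n+1},\dots,X_N$ with law $G$, where $N=\lceil n^\gamma\rceil$ for a fixed $\gamma\ge1$. The ordinary regression problem is the case $\gamma=1$. Define $s_*=(2-\gamma)/(4\gamma)$, which equals $1/4$ when $\gamma=1$, and
\begin{equation}\label{eq:delta}
\delta_n=\delta_n(r,s)=
\begin{cases}
(N\log n)^{-r(1+s)/(1+r)}, & r\le s<s_*,\\[2pt]
(n^2N^3)^{-r/(4+4r)}, & r<s_*\le s,\\[2pt]
n^{-2r/(4r+1)}, & s_*\le r\le s.
\end{cases}
\end{equation}

\subsection{Intervals for the Distance}

Let $r\le1/4$, $n\ge16$, and let $f_0:[0,1]\to[-1,1]$ be any measurable function. If $r>s_*$ we first discard unlabelled covariates so that $\gamma=2/(4r+1)$. This makes $s_*=r$ and leaves $\delta_n$ unchanged.

Set $Y_i=0$ for $i>n$. Let $Y_{[1]},\dots,Y_{[N]}$ be the responses arranged by increasing covariate, with indices read modulo $N$. Our statistics are
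\[
\hat c_j=\frac{N-1}{n(n-1)}\sum_{i=1}^NY_{[i]}Y_{[i+j]}\quad(1\le j\le\log n),
\qquad
\hat D=\frac1n\sum_{i=1}^n\big\{f_0(X_i)^2-2Y_if_0(X_i)\big\}.
\]
For $v\in L^2[0,1]$ with Fourier coefficients $\theta_l(v)$, $l\in\mathbb Z$, put
\[
c_j(v)=\sum_l|\theta_l(v)|^2\operatorname{Re}\,(1-\mathrm i\omega_l)^{-j},\qquad \omega_l=2\pi l/N .
\]
We shall see that $\hat c_j$ estimates $c_j(g)$. With $\eta=\sqrt N/n$, the functions compatible with the data are
\[
\cF=\big\{v\in\cA^r(R):\ |\hat c_j-c_j(v)|\le7\alpha^{-1/2}j^3\eta\ \text{ for }1\le j\le\log n\big\}.
\]
The interval we propose is
\begin{equation}\label{eq:I}
\hat I=\Big[\inf_{v\in\cF}\|v\|^2+\hat D-\frac5{\sqrt{\alpha n}},\ \ \sup_{v\in\cF}\|v\|^2+\hat D+\frac5{\sqrt{\alpha n}}\Big],
\end{equation}
with $\hat I=\{0\}$ if $\cF$ is empty. The endpoints are measurable because $\cA^r(R)$ is compact in $L^2$. The construction does not involve $s$ or $R'$.

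Below, $C$ and $c$ are positive constants that may depend on $r,s,R,R',\alpha,\gamma$, but not on $n$, $P$ or $f_0$.

\begin{teo}\label{teo:int}
Let $r\le1/4$.
\begin{enumerate}
\item[(a)] For all $n\ge16$ and $P\in\cP$, the interval \eqref{eq:I} contains $\|f-f_0\|_G^2$ with probability at least $1-\alpha$. For all $s\ge r$, $R'>0$ and $P\in\cP'$,
\[
\E_P|\hat I|\le C\delta_n^2,\qquad \E_P(\sup\hat I)_+\le\|f-f_0\|_G^2+C\delta_n^2 .
\]
\item[(b)] For $f_0=0$ and large $n$, every interval with coverage at least $1-\alpha$ over $\cP$ satisfies $\sup_{P\in\cP'}\E_P|\hat I|\ge c\,\delta_n^2$.
\end{enumerate}
\end{teo}

\subsection{Optimal Radius and the Adaptation Window}

Our main result covers all pairs of smoothness indices.

\begin{teo}\label{teo:ball}
Let $r>0$.
\begin{enumerate}
\item[(a)] There is a confidence ball, honest over $\cP$ for every $n\ge2$, such that simultaneously for all $s\ge r$ and $R'>0$,
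\[
\sup_{P\in\cP'}\E_P\hat\rho\le C\big\{n^{-s/(2s+1)}+\delta_n(r,s)\big\}.
\]
\item[(b)] For large $n$, every confidence ball that is honest over $\cP$ satisfies
\[
\sup_{P\in\cP'}\E_P\hat\rho\ge c\big\{n^{-s/(2s+1)}+\delta_n(r,s)\big\}.
\]
\end{enumerate}
\end{teo}

The lower bounds of both theorems remain true if $\cP$ and $\cP'$ are restricted to binary responses and to designs with a positive $C^\infty$ density. They also remain true with the design fixed to be uniform, for every procedure whose radius or interval depends on the covariates only through their ranks.

\begin{cor}\label{cor:window}
Let $N=n$. An honest ball over $\cP$ with expected radius $O(n^{-s/(2s+1)})$ uniformly over $\cP'$ exists if and only if $s\le\bar s(r)$, where
\[
\bar s(r)=
\begin{cases}
\dfrac{2r}{1-2r+\sqrt{1-4r-4r^2}}, & 0<r\le 2/13,\\[10pt]
\dfrac{5r}{4-6r}, & 2/13\le r\le1/4,\\[8pt]
2r, & r\ge1/4 .
\end{cases}
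\]
With $N=\lceil n^\gamma\rceil$ covariates, adaptation over the whole of $[r,2r]$ is possible if and only if $\gamma\ge2/(4r+1)$.
\end{cor}

\noindent\textbf{Remark.} Take $N=n$ and $r<1/4$.
\begin{itemize}
\item The exponents can be understood as follows. The model allows an oscillation of frequency $k\gg n$ and amplitude $\rho=k^{-r}$. It changes the correlations of the ordered responses by about $\rho^2(n/k)^2$. This change is hidden by sampling noise if it is below $n^{-1/2}$. It can be imitated by an $s$--smooth function if it is below $n^{-2s}$, the energy that such a function may have at frequency $n$. Solving for $\rho$ gives the first two lines of \eqref{eq:delta}, apart from the logarithm.
\item Estimation and the testing of $f=0$ do not account for the radius. For $r=1/10$ and $s=1/5$, the estimation rate and the radius \eqref{eq:known} are both of order $n^{-1/7}$. Theorem \ref{teo:int}(a) yields a test of $f=0$ with separation $n^{-5/44}$. The optimal radius is $(n\log n)^{-6/55}$, which is polynomially larger than either.
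\item Robins and van der Vaart suggested that a completely unknown design should behave like a fixed one. A function in $\cA^r(R)$ with norm of order $n^{-r}$ can vanish at any $n$ fixed points, so no honest radius is smaller than $n^{-r}$ in that case. Our radius for large $s$, namely $n^{-5r/(4+4r)}$, lies strictly between $n^{-r}$ and the known--design value.
\end{itemize}

\section{Discussion}\label{sec:disc}

Warped classes are invariant under increasing transformations of the covariate, and the lower bounds exploit this. Their least favourable designs are smooth and positive, but obey no uniform bounds. The results are therefore about covariates whose scale carries no reliable information, and about methods that discard the scale, as warping by the empirical distribution function does. Known two--sided bounds on the design density lead to a different problem, since for $r<1$ they make warped and ordinary smoothness equivalent; compare \cite{AL}.

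The analysis of $\hat I$ uses the condition $v\in\cA^r(R)$ only through a bound on the tails of the sequence $|\theta_l(v)|^2$. One may therefore optimize over all nonnegative sequences obeying this bound, and the endpoints in \eqref{eq:I} become values of linear programs. We have not optimized the constants, and we make no claim about multivariate designs.

\section{Proofs for Section \ref{sec:main}}\label{sec:proofs}

We use three standard properties of a function $g\in\cA^t(R)$ \cite[Chapters 2, 6 and 7]{DL}. The constants depend only on the smoothness indices and on $R$.
\begin{enumerate}
\item[(B1)] If $0<t'<t$, then $g\in\cA^{t'}(C)$.
\item[(B2)] If $t<1$ and $0<\tau\le1$, then $g=g_1+g_2$ with $g_2$ absolutely continuous, $\|g_1\|\le C\tau^t$ and $\|g_2'\|\le C\tau^{t-1}$.
\item[(B3)] The $L^2$ distance from $g$ to the piecewise polynomials of degree at most $\lfloor t\rfloor$ on $k$ equal intervals is at most $Ck^{-t}$.
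\end{enumerate}
If $t\le1/2$, the periodic extension of $g$ satisfies $\|g(\cdot+\tau)-g\|^2\le R^2\tau^{2t}+4\tau$. Averaging over $\tau\in[0,1/k]$ and using Parseval's identity gives
\begin{equation}\label{eq:fourier}
\sum_l|\theta_l(g)|^2\min(1,l^2/k^2)\le Ck^{-2t},\qquad k\ge1 .
\end{equation}
Since $n^2\asymp N^{1+4s_*}$, we also have
\begin{equation}\label{eq:rel}
\eta\asymp N^{-2s_*},\qquad n^2N^3\asymp N^{4+4s_*},\qquad \delta_n\ge c\,n^{-2r/(4r+1)} .
\end{equation}

\subsection{Proof of Theorem \ref{teo:int}(a)}

Recall that, after discarding covariates if necessary, $r\le s_*\le1/4$.

\subsubsection{Control of the lagged products}

\begin{lem}\label{lem:lag}
For $n\ge16$ and $1\le j\le\log n$, we have $\E\{\hat c_j-c_j(g)\}^2\le14j^4\eta^2$.
\end{lem}

\begin{proof}
Regard the $U_i=G(X_i)$ as points of $\mathbb R/\mathbb Z$, and let
\[
\Gamma(\tau)=\int_0^1g(u)g(u+\tau)\,\mathrm du=\sum_l|\theta_l(g)|^2\mathrm e^{2\pi\mathrm il\tau},\qquad|\Gamma|\le1 .
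\]
Given $U_1=u$ and $U_2=u+\tau$, the second point is the $j$-th successor of the first with probability $\binom{N-2}{j-1}\tau^{j-1}(1-\tau)^{N-j-1}$. Summing over the labelled pairs gives $\E\hat c_j=\E\Gamma(\beta)$ with $\beta\sim\mathrm{Beta}(j,N-j)$. On the other hand $c_j(g)=\E\Gamma(\zeta/N)$ with $\zeta\sim\mathrm{Gamma}(j,1)$.

The densities of $N\beta$ and $\zeta$ are both bounded by $x^{j-1}\mathrm e^{-x(1-(j+1)/N)}/(j-1)!$, whose integral is $(1-(j+1)/N)^{-j}$. Hence, if $j(j+1)\le N/2$,
\[
|\E\hat c_j-c_j(g)|\le2\big\{(1-(j+1)/N)^{-j}-1\big\}\le8j^2/N .
\]
Otherwise $8j^2/N\ge2$ and the final bound is trivial. So the squared bias is at most $4j^4\eta^2$.

Let $S=\sum_iY_{[i]}Y_{[i+j]}$, and let $S_p$ be the same cyclic sum computed without the observation of rank $p$. The Efron--Stein inequality gives $\Var S\le\sum_p\E(S-S_p)^2$. The difference $S-S_p$ is a signed sum of $2j+1$ products $Y_{[i]}Y_{[i']}$ with $i\ne i'$. The labelled ranks form a uniformly random $n$--subset, so each product has second moment at most $n(n-1)/\{N(N-1)\}$. Therefore
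\[
\Var\hat c_j\le(2j+1)^2\frac{N-1}{n(n-1)}\le10j^2\eta^2 . \qedhere
\]
\end{proof}

\subsubsection{Control of the norm}

\begin{lem}\label{lem:stab}
Let $v\in\cA^r(R)$ and $g\in\cA^t(R'')$ with $r,t\le1/2$. Let $m\ge1$ be an integer and suppose that $|c_j(v)-c_j(g)|\le\kappa$ for $1\le j\le2m$. Then for all $k\ge Nm$, with $C=C(r,t,R,R'')$,
\[
\big|\|v\|^2-\|g\|^2\big|\le C\Big[k^{-2r}+\frac{k^2}{N^2}\big\{m^{-2}(Nm)^{-2t}+\mathrm e^{4m}\kappa\big\}\Big].
\]
\end{lem}

\begin{proof}
Put $x_l=(1+\omega_l^2)^{-1}$. For a polynomial $q$, write $\langle q\rangle_v=\sum_l|\theta_l(v)|^2q(x_l)$, and let $\|q\|_1$ be the sum of the absolute values of its coefficients.

The number $z=(1-\mathrm i\omega_l)^{-1}$ satisfies $x_l=z\bar z=(z+\bar z)/2$. Thus $z^a\bar z^b=(z^a\bar z^{b-1}+z^{a-1}\bar z^b)/2$ for $a,b\ge1$. Iterating until one exponent vanishes, we see that $x_l^a$ is a convex combination of $\operatorname{Re}z,\dots,\operatorname{Re}z^a$, with weights independent of $l$. Consequently
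\begin{equation}\label{eq:mom}
|\langle q\rangle_v-\langle q\rangle_g|\le\|q\|_1\kappa\qquad\text{if }\deg q\le2m\text{ and }q(0)=0 .
\end{equation}
Let $\mathsf T_m$ be the Chebyshev polynomial and set
\[
F(x)=\frac{1-\mathsf T_m(1-2x)}{2m^2x},\qquad p(x)=(1-x)F(x)^2 .
\]
Since $F(\sin^2\vartheta)=\sin^2(m\vartheta)/(m^2\sin^2\vartheta)$, we have $F(0)=1$ and $0\le F(x)\le\min\{1,(m^2x)^{-1}\}$ on $[0,1]$. The three--term recurrence gives $\|\mathsf T_m(1-2x)\|_1\le7^m$. So $p$ has degree $2m-1$, $p(0)=1$ and $\|p\|_1\le49^m\le\mathrm e^{4m}$, and \eqref{eq:mom} applies to both $1-p$ and $xp$.

Because $(1-x_l)/x_l=\omega_l^2$, both $p(x_l)$ and $m^2x_lp(x_l)$ lie between $0$ and $\min(1,\omega_l^2/m^2)$. By \eqref{eq:fourier},
\[
0\le\langle p\rangle_g\le C(Nm)^{-2t},\qquad\langle xp\rangle_g\le Cm^{-2}(Nm)^{-2t} .
\]
For $|l|\le k$ we have $1\le41(k/N)^2x_l$. Hence
\[
0\le\langle p\rangle_v\le\sum_{|l|>k}|\theta_l(v)|^2+41\frac{k^2}{N^2}\langle xp\rangle_v
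\le Ck^{-2r}+41\frac{k^2}{N^2}\big\{\langle xp\rangle_g+\mathrm e^{4m}\kappa\big\}.
\]
Insert these bounds in
\[
\|v\|^2-\|g\|^2=\big\{\langle1-p\rangle_v-\langle1-p\rangle_g\big\}+\langle p\rangle_v-\langle p\rangle_g
\]
and use $k\ge Nm$.
\end{proof}

\subsubsection{Conclusion}

Let $Z=\max_{j\le\log n}|\hat c_j-c_j(g)|/(j^3\eta)$. Lemma \ref{lem:lag} gives $\E Z^2\le24$, so $g\in\cF$ with probability at least $1-\alpha/2$. Also $\|f-f_0\|_G^2=\|g\|^2+\E\hat D$ and $\Var\hat D\le9/n$. The coverage follows from Chebyshev's inequality.

Now let $P\in\cP'$. If $2m\le\log n$, every $v\in\cF$ satisfies the hypothesis of Lemma \ref{lem:stab} with $\kappa=(7\alpha^{-1/2}+Z)(2m)^3\eta$. Take $t=\min(s,s_*)$, as (B1) allows, and
\[
m=\max\big\{1,\lfloor(s_*-t)(\log n)/4\rfloor\big\},\qquad k=(Nm)^{(1+t)/(1+r)}\ge Nm .
\]
Then $2m\le\log n$. If $s\ge s_*$ we have $m=1$. If $s<s_*$ we have $m\asymp\log n$ and $\mathrm e^{4m}\le CN^{s_*-s}$. In both cases \eqref{eq:rel} gives $\mathrm e^{4m}m^3\eta\le Cm^{-2}(Nm)^{-2t}$, and so
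\[
\big|\|v\|^2-\|g\|^2\big|\le C(1+Z)k^{-2r}\le C(1+Z)\delta_n^2\qquad\text{for all }v\in\cF .
\]
Since $n^{-1/2}\le C\delta_n^2$ for $r\le1/4$, both bounds in expectation follow. \qed

\subsection{Proof of Theorem \ref{teo:ball}(a)}

We may assume that $n$ exceeds a threshold depending on $r,R,\alpha$; below it take $\hat f=0$ and $\hat\rho=1$. Form four disjoint parts of the labelled sample, each of size $n'=\lfloor n/4\rfloor$.

\subsubsection{The centre}

Let $L\asymp n/\log^2n$ be a power of two and put $\nu=\lfloor n'/L\rfloor$. Take $\nu L-1$ covariates from the first part and cut $[0,1]$ at every $\nu$-th order statistic. This gives $L$ cells, whose $G$--masses $p_i$ have the law $\mathrm{Beta}(\nu,\nu L-\nu)$. By Chernoff's bound, the event
\[
\Omega=\{1/2\le Lp_i\le2\text{ for all }i\}
\]
satisfies $\Prob(\Omega^c)\le2L\mathrm e^{-c\nu}=O(n^{-1})$. We identify a vector in $\mathbb R^L$ with the function that is constant on the cells and takes these values. For a power of two $k\le L$, let $V_k\subset\mathbb R^L$ consist of the averages over the intervals $[(i-1)/L,i/L]$ of the piecewise polynomials of degree at most $\lfloor2r\rfloor$ on $k$ equal intervals. Then $\dim V_k\le(2r+1)k$. Put $a_k=\min_{v\in V_k}\|f-v\|_G$.

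\begin{lem}\label{lem:approx}
If $g\in\cA^t(R'')$ with $0<t\le2r$, then $\E a_k^2\le C\{k^{-2t}+n^{-4t/(4t+1)}\}$, where $C=C(t,R'')$.
\end{lem}

\begin{proof}
Suppose first that $t<1$. The space $V_k$ contains the functions that are constant on each of $k$ groups of $L/k$ consecutive cells. On the scale of $U$ these groups are intervals; let $I(u)$ be the one containing $u$. If $I(u)\supset[u,u+x]$, then $(u,u+x)$ contains fewer than $\nu L/k$ of the $\nu L-1$ uniform points. For $x\ge4/k$ this has probability at most $\mathrm e^{-kx/16}$. The same holds to the left of $u$, so $\E|I(u)|^2\le Ck^{-2}$. By (B2) with $\tau=1/k$ and Poincar\'e's inequality,
\[
\E a_k^2\le2\|g_1\|^2+2\int_0^1\E|I(u)|^2\,g_2'(u)^2\,\mathrm du\le Ck^{-2t} .
\]

Now suppose that $t\ge1$. Let $X$ be a new covariate and, if it falls in cell $i$, draw $U'$ uniformly from $[(i-1)/L,i/L]$. By exchangeability, $U'$ is unconditionally uniform. Moreover $|U-U'|\le\Delta$, where $\Delta$ depends only on the first part and $\E\Delta^2\le C/n$ by the Dvoretzky--Kiefer--Wolfowitz inequality. With $v$ the piecewise polynomial in (B3), Jensen's inequality gives
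\[
\E a_k^2\le\E\{g(U)-v(U')\}^2\le2\E\{g(U)-g(U')\}^2+Ck^{-2t} .
\]
Apply (B1) and (B2) with smoothness $t'=4t/(4t+1)$ and $\tau=n^{-1/2}$. Since $\{g_2(U)-g_2(U')\}^2\le\Delta\int_{|u-U|\le\Delta}g_2'(u)^2\mathrm du$ and $U$ is independent of $\Delta$,
\[
\E\{g(U)-g(U')\}^2\le8\|g_1\|^2+4\|g_2'\|^2\,\E\Delta^2\le Cn^{-t'} . \qedhere
\]
\end{proof}

Let $\hat f_k$ be the least squares estimator on $V_k$ from the second part, truncated to $[-1,1]$, and let $d_k=\|\hat f_k-f\|_G^2$. Theorem 1 of \cite{MVZ} states that, under $\E(Y^2|X)\le1$ and for any design, the expected risk of truncated least squares exceeds that of the best linear predictor by at most $8\dim V_k/(n'+1)$. Thus $\E d_k\le\E a_k^2+Ck/n$.

Let $\hat f$ be the candidate $\hat f_k$ with the smallest squared error on the third part. It minimizes the average $\hat d_k$ of $(Y-\hat f_k(X))^2-(Y-f(X))^2$ over that part. Conditionally on the first two parts, $\hat d_k$ has mean $d_k$ and variance at most $16d_k/n'$. So $\Xi^2=\sum_k(\hat d_k-d_k)^2/d_k$, with $0/0=0$, has mean at most $C(\log n)/n$. The inequalities $|\hat d_k-d_k|\le\Xi\sqrt{d_k}$ imply $\|\hat f-f\|_G\le\min_k\sqrt{d_k}+\Xi$. Taking $t=\min(s,2r)$ and $k\asymp n^{1/(2t+1)}$, we obtain from \eqref{eq:rel} that on $\cP'$
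\begin{equation}\label{eq:centre}
\E\|\hat f-f\|_G^2\le Cn^{-2t/(2t+1)}\le C\{n^{-2s/(2s+1)}+\delta_n^2\} .
\end{equation}

\subsubsection{The radius for $r\le1/4$}

Compute $\hat I$ with $f_0=\hat f$ from the fourth part and $\lceil(n')^\gamma\rceil-n'\le N-n$ unlabelled covariates. Put $\hat\rho=(\sup\hat I)_+^{1/2}$. The claim follows from \eqref{eq:centre} and Theorem \ref{teo:int}(a), applied conditionally on $\hat f$.

\subsubsection{The radius for $r>1/4$}

Here $\delta_n=n^{-2r/(4r+1)}$, and we use a U--statistic as in \cite{RV}. Choose a power of two $k\asymp n^{2/(4r+1)}$; it is at most $L$ for large $n$. Lemma \ref{lem:approx} gives $\E a_k^2\le C\delta_n^2$ on $\cP$.

Give $\mathbb R^L$ the inner product $(v,v')=L^{-1}\sum_iv_iv_i'$, with norm $|\cdot|$, and let $\Pi$ be the orthogonal projection on $V_k$. Let $\bar f$ be the vector of the $G$--means of $f$ on the cells, and set
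\[
e=\bar f-\hat f,\qquad\tilde e=(Lp_ie_i)_{i\le L},\qquad\Theta=|\Pi\tilde e|^2,\qquad\hat b=|\hat f-\Pi\hat f| .
\]
Note that $\hat b$ is observable. On $\Omega$ we have $|v|^2/2\le\|v\|_G^2\le2|v|^2$ for $v\in\mathbb R^L$. Also $\|f-\bar f\|_G\le a_k$ and $|\bar f-\Pi\bar f|\le\sqrt2a_k$. Furthermore
\[
\tfrac12|e|^2\le(\tilde e,e)=(\Pi\tilde e,e)+(\tilde e,e-\Pi e)\le|e|\big\{\sqrt\Theta+2(\sqrt2a_k+\hat b)\big\}.
\]
It follows that, on $\Omega$,
\begin{equation}\label{eq:two}
\|\hat f-f\|_G\le3\sqrt\Theta+6\hat b+9a_k,\qquad\sqrt\Theta+\hat b\le5\|\hat f-f\|_G+2a_k .
\end{equation}
Let $(\varphi_l)$ be an orthonormal basis of $V_k$. On the fourth part define
\[
W_i=\big(\{Y_i-\hat f(X_i)\}\varphi_l(X_i)\big)_l,\qquad\hat\Theta=\frac1{n'(n'-1)}\sum_{i\ne j}W_i^{\mathsf T}W_j .
\]
Condition on the first three parts and assume $\Omega$. Then $\E W_i$ has squared Euclidean norm $\Theta$, and the covariance matrix of $W_i$ has operator norm at most $8$. By Hoeffding's decomposition, $\hat\Theta$ has mean $\Theta$ and variance at most
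\[
C(\Theta/n+k/n^2)\le C(\Theta\delta_n^2+\delta_n^4).
\]
Hence $\E\hat\Theta_+\le C(\Theta+\delta_n^2)$, and $\Theta\le2\hat\Theta_++C\delta_n^2$ with probability at least $1-\alpha/3$. Each of the events $\Omega$ and $\{a_k\le C\delta_n\}$ also has probability at least $1-\alpha/3$. By \eqref{eq:two}, the radius
\[
\hat\rho=\min\big\{2,\ 5\hat\Theta_+^{1/2}+6\hat b+C_0\delta_n\big\}
\]
is honest for a suitable $C_0=C_0(r,R,\alpha)$, and $\E\hat\rho\le C\{\E\|\hat f-f\|_G+\delta_n\}+2\Prob(\Omega^c)$. We conclude by \eqref{eq:centre}. \qed

\subsection{Proof of Theorems \ref{teo:int}(b) and \ref{teo:ball}(b)}

From now on $Y\in\{-1,1\}$ and $\E(Y|X)=g(G(X))$. We write $\E_{g,G}$ for the corresponding expectation, and $\E_{\pi,G}$ when $g$ is drawn from a prior $\pi$. The \emph{rank data} consist of $Y_1,\dots,Y_n$ and the ranks of $X_1,\dots,X_N$. Their law $Q_\pi$ under $\pi$ does not depend on $G$.

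Let $h$ be the $1$--periodic function equal to $-1$ on $[1/4,3/4)$ and to $1$ on the rest of $[0,1)$. Let $V_{(1)}<\dots<V_{(\ell)}$ be the order statistics of $\ell$ uniform variables. For an integer $K\ge1$ and $A\subset\{1,\dots,\ell\}$ put
\[
M_{\ell,A}(K)=\E\prod_{i\in A}h(KV_{(i)}) .
\]
The next three lemmas are proved in Section \ref{sec:lemmas}.

\begin{lem}\label{lem:ramsey}
Let $\phi$ be a statistic with values in $[0,1]$ and let $\epsilon>0$. Let $\mathcal G$ be a finite set of $[-1,1]$--valued step functions with rational breakpoints. There are a design $G$ with a positive $C^\infty$ density and a $[0,1]$--valued function $\psi$ of the rank data such that $|\E_{g,G}\phi-\E_{g,G}\psi|\le\epsilon$ for all $g\in\mathcal G$.
\end{lem}

\begin{lem}\label{lem:poly}
If $A\ne\emptyset$, there is a polynomial $q_{\ell,A}$ of degree at most $\ell/2$ with $q_{\ell,A}(0)=0$ such that $M_{\ell,A}(K)=q_{\ell,A}(K^{-2})$ for every integer $K\ge1$.
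\end{lem}

\begin{lem}\label{lem:extra}
Let $m\ge1$ be an integer, $T=8m^2$, and $K_j=\lceil T/j\rceil$ for $1\le j\le m$. For every $K\ge T$ there are real numbers $w_j$ with $\sum_j|w_j|\le7T^2/K^2$ such that
\[
q(K^{-2})=\sum_{j=1}^mw_j\,q(K_j^{-2})
\]
for all polynomials $q$ of degree at most $m$ with $q(0)=0$.
\end{lem}

Since $|M_{\ell,A}|\le1$, the last two lemmas with $m=\ell$ give
\begin{equation}\label{eq:M}
|M_{\ell,A}(K)|\le448\,\ell^4K^{-2}\qquad(A\ne\emptyset),
\end{equation}
the case $K<8\ell^2$ being trivial. We also need to know that weak random signs cannot be estimated.

\begin{lem}\label{lem:signs}
Let $g=\sum_{b=1}^B\xi_bg_b$, where the $\xi_b$ are independent uniform signs and the $g_b$ are bounded by $1$, with disjoint supports and equal positive norms. For every design and every estimator,
\[
\Prob\big\{\|\hat f-f\|_G\le\|g\|/2\big\}\le\exp\big(n\|g\|^2/2-B/16\big).
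\]
\end{lem}

\begin{proof}
Guess $\xi_b$ by the sign of $\int(\hat f\circ G^{-1})g_b$. Each wrong guess contributes at least $\|g\|^2/B$ to $\|\hat f-f\|_G^2$, so on the event considered there are at most $B/4$ wrong guesses. If the data were drawn with regression function zero, independently of the signs, this would have probability at most $\mathrm e^{-B/8}$ by Hoeffding's inequality. The likelihood ratio with respect to that law has second moment $(1+\|g\|^2)^n$. Apply the Cauchy--Schwarz inequality.
\end{proof}

\subsubsection{Reduction to two priors}

Fix $\epsilon=(1-2\alpha)/10$. Suppose that $\rho>0$ and that $\pi_0,\pi_1$ are priors on a finite set of step functions as in Lemma \ref{lem:ramsey}, with the following properties.
\begin{enumerate}
\item[(i)] With $\pi_0$--probability at least $1-\epsilon$, $g\in\cA^r(R)\cap\cA^s(R')$ and $\|g\|^2\le\rho^2/4$.
\item[(ii)] With $\pi_1$--probability at least $1-\epsilon$, $g\in\cA^r(R)$ and $\|g\|^2\ge3\rho^2/4$.
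\item[(iii)] $\mathrm{TV}(Q_{\pi_0},Q_{\pi_1})\le\epsilon$.
\item[(iv)] For every design and every estimator, $\Prob_{\pi_1,G}\{\|\hat f-f\|_G\le\rho/4\}\le2\epsilon$.
\end{enumerate}
By (iii) and Lemma \ref{lem:ramsey}, for every test $\phi$ there is a design $G$ with
\begin{equation}\label{eq:close}
\E_{\pi_0,G}\phi\le\E_{\pi_1,G}\phi+3\epsilon .
\end{equation}
If $\phi$ is a function of the rank data, the uniform design will do.

Given an honest ball, take $\phi=\mathbf 1\{\hat\rho\le\rho/4\}$. Honesty, (ii) and (iv) give $\E_{\pi_1,G}\phi\le\alpha+3\epsilon$. So under $\pi_0$, with probability at least $1-\alpha-7\epsilon\ge3\epsilon$, the event in (i) holds and $\hat\rho>\rho/4$. Hence $\sup_{\cP'}\E\hat\rho\ge3\epsilon\rho/4$.

Given an honest interval for $\|g\|^2$, take $\phi=\mathbf 1\{\sup\hat I\le\rho^2/2\}$. Then $\E_{\pi_1,G}\phi\le\alpha+\epsilon$. So under $\pi_0$, with probability at least $1-2\alpha-5\epsilon=5\epsilon$, the event in (i) holds, $\|g\|^2\in\hat I$ and $\sup\hat I>\rho^2/2$. Hence $\sup_{\cP'}\E|\hat I|\ge\epsilon\rho^2$.

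We now construct such priors with $\rho\asymp\delta_n$. Throughout, $c_0>0$ is a sufficiently small constant and $n$ is large.

\subsubsection{Block priors}

Cut $[0,1]$ into $B$ equal blocks, and let $\mu$ be a finitely supported law on $\{1,2,\dots\}\cup\{\infty\}$. Independently for each block, draw $K'$ from $\mu$ and an independent uniform sign $\xi$. On that block set $g(u)=\rho\,\xi\,h(K'Bu)$ if $K'<\infty$, and $g=0$ otherwise. Call the resulting prior $\pi(\mu)$.

Suppose that a fraction $\lambda$ of the blocks has $K'<\infty$, and that these values of $K'$ are at most $\bar K$. Then $g$ has at most $4\lambda B\bar K$ jumps, so $\|\Delta_\tau g\|^2\le16\lambda\rho^2\min(1,B\bar K\tau)$. Therefore
\begin{equation}\label{eq:besov}
\|g\|^2=\lambda\rho^2,\qquad|g|_t\le4\sqrt\lambda\,\rho\,(B\bar K)^t\quad(t\le1/2).
\end{equation}
Apply Lemma \ref{lem:signs} conditionally on the values of $K'$. It shows that (ii) implies (iv) for large $n$, provided that $B\to\infty$ and $n\rho^2=o(B)$.

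Let $\mathcal H$ denote the ranks of $U_1,\dots,U_N$ together with the block containing each of them. Its law does not depend on the prior. Given $\mathcal H$, different blocks are independent, and the rescaled points in a block are uniform order statistics. Consider a block with $\ell$ points, of which those in positions $A_0\subset\{1,\dots,\ell\}$ are labelled. Expand $\prod_{i\in A_0}\{1+y_i\rho\xi h(K'V_{(i)})\}$ and take expectations. With respect to the uniform law on $\{-1,1\}^{A_0}$, the responses in this block have density
\begin{equation}\label{eq:lik}
1+\sum_{\substack{\emptyset\ne A\subset A_0\\|A|\text{ even}}}\rho^{|A|}\Big(\prod_{i\in A}y_i\Big)\int q_{\ell,A}\big((K')^{-2}\big)\,\mu(\mathrm dK'),
\end{equation}
where $\infty^{-2}=0$.

\subsubsection{The case $r\le s<s_*$}

Take
\[
B=\lceil N/\log N\rceil,\qquad m=\lceil10\log N\rceil,\qquad T=8m^2,\qquad\Lambda=BT\asymp N\log n,
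\]
\[
K=\Big\lceil\sqrt{28/\epsilon}\;T\Lambda^{(s-r)/(1+r)}\Big\rceil,\qquad\rho=c_0(BK)^{-r} .
\]
Then $\Lambda^{(1+s)/(1+r)}\le BK\le C\Lambda^{(1+s)/(1+r)}$, so $\rho\asymp\delta_n$. The weights of Lemma \ref{lem:extra} satisfy
\[
W=\sum_j|w_j|\le\frac\epsilon4\Lambda^{-2(s-r)/(1+r)}\le\frac\epsilon4 .
\]
Write $w_j^\pm$ for their positive and negative parts. Let $\mu_0$ put mass $w_j^+/(1+W)$ at each $K_j$. Let $\mu_1$ put mass $w_j^-/(1+W)$ at each $K_j$ and mass $1/(1+W)$ at $K$. Both laws put their remaining mass at $\infty$. Set $\pi_i=\pi(\mu_i)$.

By Lemmas \ref{lem:poly} and \ref{lem:extra}, the density \eqref{eq:lik} is the same for $\mu_0$ and $\mu_1$ whenever $\ell\le m$. The probability that some block contains more than $m$ points is at most $B(\mathrm e\log N/m)^m\le N^{-9}$. This proves (iii).

Under both priors, \eqref{eq:besov} gives $|g|_r\le4c_0$. Under $\pi_1$ we have $\E(1-\lambda)\le W$, so (ii) follows from Markov's inequality. Under $\pi_0$ we have $\E\lambda\le W$, so $\lambda\le W/\epsilon\le1/4$ with probability at least $1-\epsilon$. On this event, \eqref{eq:besov} with $\bar K=T$ gives
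\[
|g|_s\le2\Lambda^{-\frac{s-r}{1+r}}\cdot c_0\Lambda^{-\frac{r(1+s)}{1+r}}\cdot\Lambda^s=2c_0 .
\]
This proves (i). Finally $n\rho^2/B\le\rho^2\log N\to0$, which gives (iv).

\subsubsection{The case $r<s_*\le s$}

Take $B=N$, $K=\lceil(n^2N^3)^{1/(4+4r)}/N\rceil$ and $\rho=c_0(NK)^{-r}$. By \eqref{eq:rel}, $K\to\infty$ and $\rho\asymp\delta_n$. Let $\pi_0$ be the point mass at $g=0$, and let $\pi_1=\pi(\mu)$ with $\mu$ the point mass at $K$. Properties (i), (ii) and (iv) follow from \eqref{eq:besov} and $n\rho^2=o(N)$.

By \eqref{eq:lik} and \eqref{eq:M}, the conditional $\chi^2$--divergence in one block is at most
\[
C\rho^4K^{-4}\,2^\ell\ell^8\,\mathbf 1\{|A_0|\ge2\} .
\]
A given pair of labelled points falls in the block with probability $N^{-2}$, and then $\ell-2$ is $\mathrm{Bin}(N-2,1/N)$. Hence $\E[2^\ell\ell^8\mathbf 1\{|A_0|\ge2\}]\le Cn^2/N^2$. The Kullback--Leibler divergence is additive over blocks given $\mathcal H$, and is bounded in each block by the $\chi^2$--divergence. Thus
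\[
\mathrm{KL}(Q_{\pi_1},Q_{\pi_0})\le C\frac{n^2\rho^4}{NK^4}=Cc_0^4\frac{n^2N^3}{(NK)^{4+4r}}\le Cc_0^4 ,
\]
and Pinsker's inequality gives (iii).

\subsubsection{The classical terms}

It remains to treat $r\ge s_*$ and the term $n^{-s/(2s+1)}$. Both follow from the usual hypercube \cite{IS} with the uniform design. Let $\chi$ be smooth and supported in $(0,1)$, with $\|\chi\|=1$. Let $\pi_1$ be the law of $g_\xi(u)=\rho\sum_{b=1}^B\xi_b\chi(Bu-b+1)$ under independent uniform signs. Then $\|g_\xi\|=\rho$, and $|g_\xi|_t\le C_t\rho B^t$ for every $t>0$.

Take $B=\lceil n^{2/(4r+1)}\rceil$ and $\rho=c_0B^{-r}$, and let $\pi_0$ be the point mass at zero. The likelihood ratio of the full data has second moment
\[
\E_{\xi,\xi'}\Big(1+\int g_\xi g_{\xi'}\Big)^n\le\cosh(n\rho^2/B)^B\le\exp(c_0^4/2).
\]
So \eqref{eq:close} holds directly for the uniform design. Properties (i) and (ii) are clear, and (iv) follows from Lemma \ref{lem:signs}. The argument after \eqref{eq:close} applies with $\rho\asymp n^{-2r/(4r+1)}$.

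Finally take $B=\lceil n^{1/(2s+1)}\rceil$ and $\rho=c_0B^{-s}$. Every $g_\xi$ belongs to $\cA^r(R)\cap\cA^s(R')$, and $n\rho^2\le B/16$. By Lemma \ref{lem:signs} and honesty, $\hat\rho>\rho/2$ with probability at least $1-\alpha-\mathrm e^{-B/32}$ under $\pi_1$. Hence $\sup_{\cP'}\E\hat\rho\ge cn^{-s/(2s+1)}$. \qed

\subsection{Proof of Corollary \ref{cor:window}}

By Theorem \ref{teo:ball}, adaptation is possible exactly when $\delta_n=O(n^{-s/(2s+1)})$. If $r\ge s_*$, which is equivalent to $\gamma\ge2/(4r+1)$, this means $s\le2r$. If $r<s_*$, then $\delta_n\ge c(n^2N^3)^{-r/(4+4r)}$ is polynomially larger than $n^{-2r/(4r+1)}$, so adaptation fails at $s=2r$.

For $N=n$ and $r<1/4$ the condition reads
\[
\frac r{1+r}\ge\frac s{(2s+1)\{1+\min(s,1/4)\}} .
\]
Equality is allowed because the logarithm in \eqref{eq:delta} only decreases $\delta_n$. The right side is strictly increasing in $s$, and equality holds at $s=1/4$ when $r=2/13$. For $r\ge2/13$, equality holds at $s=5r/(4-6r)$. For $r\le2/13$ it holds at the smaller root of $2rs^2-(1-2r)s+r=0$. \qed

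\subsection{Proofs of Lemmas \ref{lem:ramsey}, \ref{lem:poly} and \ref{lem:extra}}\label{sec:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:ramsey}]
Let $\nu_1,\nu_2,\dots$ be laws with $C^\infty$ densities on disjoint subintervals of $[0,1]$, ordered from left to right. Take a set $S=\{j_1<\dots<j_N\}$ of positive integers, a permutation $\sigma$ of $\{1,\dots,N\}$, and $y\in\{-1,1\}^n$. Let $\Phi_S(\sigma,y)$ be the mean of $\phi$ when the responses equal $y$ and the $X_i$ are independent with laws $\nu_{j_{\sigma(i)}}$.

Colour $S$ by the array $\Phi_S$, with its entries rounded down to multiples of $\epsilon/3$. There are finitely many colours. By Ramsey's theorem there is an infinite set of indices all of whose $N$--subsets have the same colour. This colour is a function $\psi(\sigma,y)$ of the rank data.

Let $H\ge3N^2/\epsilon$ be a common denominator of all the breakpoints, and let $G_0$ be the uniform mixture of $H$ laws $\nu_j$ with indices in that infinite set. For $g\in\mathcal G$, the function $g\circ G_0$ is almost surely constant on each component. So, given the components from which they are drawn, the covariates are independent of the responses. With probability at least $1-\epsilon/3$ these $N$ components are distinct. In that case they determine the ranks, and the conditional mean of $\phi$ given the components and the responses is within $\epsilon/3$ of $\psi$. Hence $|\E_{g,G_0}\phi-\E_{g,G_0}\psi|\le2\epsilon/3$.

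Finally let $G(x)=(1-\tau)G_0(x)+\tau x$. As $\tau\to0$, the law of the data under $(g,G)$ tends in total variation to its law under $(g,G_0)$, because $g$ is continuous almost everywhere. The mean of $\psi$ does not depend on the design. Since $\mathcal G$ is finite, a small $\tau>0$ gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:poly}]
Work with formal power series in two noncommuting variables $\mathsf a,\mathsf b$, and let
\[
\Sigma_K=\sum_{\ell\ge0}\int_{0<v_1<\dots<v_\ell<1}\big(\mathsf a+h(Kv_1)\mathsf b\big)\cdots\big(\mathsf a+h(Kv_\ell)\mathsf b\big)\,\mathrm dv .
\]
The word of length $\ell$ with $\mathsf b$ exactly in the positions of $A$ has coefficient $M_{\ell,A}(K)/\ell!$. Split each integral according to the number of the $v_i$ in each interval on which $h(K\,\cdot)$ is constant. This writes $\Sigma_K$ as an ordered product of exponentials:
\[
\Sigma_K=S(1/K)^K,\qquad S(\tau)=\mathrm e^{\tau(\mathsf a+\mathsf b)/4}\,\mathrm e^{\tau(\mathsf a-\mathsf b)/2}\,\mathrm e^{\tau(\mathsf a+\mathsf b)/4} .
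\]
We have $\log S(\tau)=\sum_{j\ge1}\tau^jL_j$, where $L_j$ is homogeneous of degree $j$ and $L_1=\mathsf a$. Since $S(\tau)S(-\tau)=1$, this series is odd in $\tau$. Therefore
\[
\Sigma_K=\exp\big(\mathsf a+K^{-2}L_3+K^{-4}L_5+\cdots\big).
\]
The coefficient of a word of length $\ell$ is thus a polynomial in $K^{-2}$ of degree at most $\ell/2$. Its constant term is the coefficient of that word in $\mathrm e^{\mathsf a}$, which is zero if the word contains $\mathsf b$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:extra}]
Put $t_j=T/j$, so that $t_j\le K_j\le t_j(1+j/T)$. For $i\ne j$, the number $u_{ij}=|t_i-t_j|^{-1}=ij/(T|i-j|)$ is at most $1/8$, and
\[
|K_i-K_j|\ge|t_i-t_j|(1-u_{ij})\ge|t_i-t_j|\,\mathrm e^{-2u_{ij}} .
\]
In particular the nodes $x_j=K_j^{-2}$ are distinct. Let $\mathcal L_j$ be their Lagrange polynomials. Interpolating $q(x)/x$ gives the required identity with $w_j=(K_j/K)^2\mathcal L_j(K^{-2})$. Since $0<K^{-2}\le\min_ix_i$,
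\[
|\mathcal L_j(K^{-2})|\le\prod_{i\ne j}\frac{K_j^2}{|K_j^2-K_i^2|}
\le\exp\Big(\frac{2mj}T+2\sum_{i\ne j}u_{ij}\Big)\prod_{i\ne j}\frac{i^2}{|i^2-j^2|} .
\]
We have $\sum_{i\ne j}i/|i-j|\le m+2jm$, so the exponent is at most $1/2+j^2/(2m)$. The last product equals
\[
\frac{2(m!)^2}{(m-j)!\,(m+j)!}=2\prod_{i=1}^j\Big(1-\frac j{m+i}\Big)\le2\mathrm e^{-j^2/(2m)} .
\]
Hence $|\mathcal L_j(K^{-2})|\le2\sqrt{\mathrm e}$. Using $K_j\le9T/(8j)$, we conclude that
\[
\sum_j|w_j|\le2\sqrt{\mathrm e}\cdot\frac{81}{64}\cdot\frac{\pi^2}6\cdot\frac{T^2}{K^2}\le\frac{7T^2}{K^2} . \qedhere
\]
\end{proof}

\end{document}
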